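# Optimality of Deterministic Segmentation via Lossy Coding: Sharp Results for Finite Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ma, Derksen, Hong, and Wright segment mixed data by minimizing a lossy coding length. They prove that its asymptotic part is concave in the membership probabilities, so that deterministic segmentation is asymptotically optimal. In this paper, we treat the complete coding length, codebook term included, for any finite set of samples in $\mathbb R^n$. We show that the largest possible advantage of probabilistic over deterministic segmentation into $k$ groups lies between $(k-1)\gamma$ and $k\gamma$ bits, where $\gamma$ is an explicit function of $n$ alone. In particular, for $k\ge2$, deterministic segmentation is exactly optimal for all data if and only if $n\le3$. In every dimension, it is exactly optimal among segmentations whose group sizes exceed a threshold asymptotic to $n^{3/2}/\sqrt2$. For $n\ge 6$, we locate this threshold to within one sample. With no condition on the sizes, the advantage is below $0.0431\,nk$ bits, whatever the data, the number of samples, and the distortion. We find the best constant for each $k$. A polynomial-time randomized rounding achieves the upper bounds in expectation.

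**Index Terms**—Data segmentation, lossy coding, coding length, probabilistic segmentation, concave minimization, dependent rounding.

## 1 Introduction

Data drawn from several Gaussians or subspaces can often be stored more compactly after they are divided into groups. Ma et al. [1] make this the definition of segmentation: the best segmentation is the one with the shortest coding length at a prescribed distortion. The length has three parts, which pay for the samples, for the codebook of each group, and for the memberships.

A sample may be assigned to one group, or to several groups with certain probabilities. Can the second option shorten the coding length? If so, in which dimensions, for which group sizes, and by how many bits? Questions of this kind have been approached in two ways:

- Show that the objective is concave in the memberships, so that a vertex is optimal. The main theorem of [1] (Theorem 3 there) does this for the coding length *without its codebook term*. Geiger and Amjad [2] apply the same principle to several mutual information criteria, and they give a pairwise criterion for which hard clusters are not optimal.
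- Round the soft memberships at random and bound the loss. Soft clusters are compared with hard ones for fuzzy $K$-means in [3]. The dependent rounding of Gandhi et al. [4] is a general tool that also controls the group sizes.

The codebook term is negligible only when the groups are large compared with the dimension. The agglomerative algorithm of [1] starts from groups of one sample, where this term dominates. For the complete length, the theorem of [1] bounds the loss of deterministic segmentation only by the entire codebook cost, which diverges as the distortion tends to zero. Later work on coding rate reduction [5], [6], [7] develops the theory without the codebook term. We know of no earlier result that decides whether deterministic segmentation minimizes the complete length.

### 1.1 Contributions of This Paper

We work with the complete coding length of [1] and assume nothing about the data.

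1. We prove that a probabilistic segmentation with group sizes $t_j$ can be rounded at an expected cost of at most $\sum_j\psi_n(t_j)$ bits, for an explicit function $\psi_n$ (Theorem 6).
2. We show that $\psi_n$ is sharp. For $n\ge2$ and any sizes $t_1,\dots,t_{k-1}\ge1$, there are data on which *every* deterministic segmentation loses at least $\sum_{j<k}\psi_n(t_j)$ bits, up to an arbitrarily small error (Theorem 8).
3. We deduce the critical dimension, the critical group size, and the best constant in the worst-case loss (Theorem 9, the main result).
4. We find the exact lower bound on the group sizes that guarantees concavity of the complete length (Theorem 5).

### 1.2 Organization of This Paper

Section 2 summarizes the results and gives the rounding algorithm. Section 3 proves an inequality for one group. Section 4 applies it to segmented data. Section 5 constructs extremal data and proves the main theorem. The Appendix shows that the nonzero-mean formula of [1] behaves differently.

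## 2 Basic Ideas and Algorithm

### 2.1 The Complete Coding Length

Let $W=(w_1,\dots,w_m)\in\mathbb R^{n\times m}$ and $\varepsilon>0$. A *segmentation* $\Pi$ assigns $w_i$ to group $j\in\{1,\dots,k\}$ with probability $\pi_{ij}$, where $\sum_j\pi_{ij}=1$. It is *deterministic* if every $\pi_{ij}$ is $0$ or $1$. Put $\Pi_j\doteq\mathrm{diag}(\pi_{1j},\dots,\pi_{mj})$, and call $t_j\doteq\mathrm{tr}(\Pi_j)$ the *size* of group $j$. The coding length [1, (16)] is

$$L^s(W,\Pi)\doteq\sum_{j=1}^k\left[\frac{t_j+n}{2}\log_2\det\Big(I+\frac{n}{t_j\varepsilon^2}W\Pi_jW^T\Big)-t_j\log_2\frac{t_j}{m}\right],\tag{1}$$

where an empty group contributes zero. Replacing the factor $t_j+n$ by $t_j$ gives the function proved concave in [1].

For an integer $\nu\ge0$, let $\Omega_\nu$ be the set of segmentations in which every nonempty group has size at least $\nu$. Thus, $\Omega_0$ contains all segmentations. The quantity we study is

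$$\Gamma_\nu(n,k)\doteq\sup_{m\ge\max(\nu,1),\ W}\Big[\min_{\substack{Z\in\Omega_\nu\\ \text{deterministic}}}L^s(W,Z)-\inf_{\Pi\in\Omega_\nu}L^s(W,\Pi)\Big].\tag{2}$$

It is nonnegative, and rescaling $W$ shows that it does not depend on $\varepsilon$.

### 2.2 The Price of a Fractional Size

For $t\ge0$, write $t=a+p$ with $a=\lfloor t\rfloor$. For a function $g$, let

$$\delta g(t)\doteq(1-p)g(a)+p\,g(a+1)-g(t)$$

be the height of the chord above the graph. It is linear in $g$, and it is nonpositive if $g$ is concave on $[a,a+1]$. Define

$$\varphi_r(t)\doteq r(t+n)\ln\Big(1+\frac nt\Big)-2t\ln t,\qquad \varphi_0(0)\doteq0,\tag{3}$$

$$\psi_n(t)\doteq\frac{\delta\varphi_r(t)}{2\ln2}\quad\text{with } r=\min(\lfloor t\rfloor,n),\qquad\gamma_\nu(n)\doteq\max_{t\ge\nu}\psi_n(t).\tag{4}$$

Our main result is that, for all $n$, $k$, and $\nu$,

$$(k-1)\,\gamma_\nu(n)\le\Gamma_\nu(n,k)\le k\,\gamma_\nu(n).\tag{5}$$

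A question about all data sets is thereby reduced to a function of one variable. The consequences involve

$$\tau_n\doteq\frac{\sqrt{2n^3+n^2}-n}{2},\qquad h(p)\doteq\log_2(1+p)-p,\qquad c_k\doteq\max_{z\in\{0,\dots,k\}}k\,h(z/k).$$

Here, $\tau_n$ is the positive root of $2t(t+n)=n^3$. We have $c_k\le\sigma k$, where

$$\sigma\doteq\max_{0\le p\le1}h(p)=1-\log_2e+\log_2\log_2e=0.08607\ldots$$

is the constant that also appears in Gallager's bound on the redundancy of Huffman codes [8].

### 2.3 Rounding the Memberships

We use the following theorem of Gandhi et al. [4]. *Given a bipartite graph with edge weights in $[0,1]$, one can sample in polynomial time a $\{0,1\}$-valued weighting in which each edge has its original weight as its mean. With probability one, the total weight at each vertex is the floor or the ceiling of its original total.*

**Algorithm 1 (Size-Preserving Rounding).**

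1. **input:** a segmentation $\Pi$.
2. Join sample $i$ to group $j$ by an edge of weight $\pi_{ij}$.
3. Round the weights by the method of [4].
4. **output:** the rounded weights $Z$.

Each sample has total weight $1$, so $Z$ is a deterministic segmentation. Moreover, $\mathbb E[Z]=\Pi$, and group $j$ of $Z$ has $\lfloor t_j\rfloor$ or $\lceil t_j\rceil$ members. The rounding procedure is that of [4]. Our contribution is its sharp analysis for the nonconcave function (1).

## 3 Coding Length of a Single Group

From now on, we use the rescaled samples $x_i\doteq\sqrt n\,w_i/\varepsilon$. For $t>0$ and $S\succeq0$, let

$$f(t,S)\doteq(t+n)\ln\det(I+S/t)-2t\ln t,\qquad f(0,0)\doteq0.$$

With $S_j\doteq\sum_i\pi_{ij}x_ix_i^T$, we have

$$(2\ln2)\,L^s(W,\Pi)=F(\Pi)+2m\ln m,\qquad F(\Pi)\doteq\sum_jf(t_j,S_j).\tag{6}$$

For a set $A$ of samples, counted with multiplicity, write $S_A\doteq\sum_{x\in A}xx^T$ and $f(A)\doteq f(|A|,S_A)$. We refer to values of $f$ and $F$ as *costs*.

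### 3.1 Properties of the Function $\psi_n$

The function $\psi_n$ is continuous and vanishes at the integers. Its sign is governed by

$$\varphi_r''(t)=\frac{rn^2-2t(t+n)}{t^2(t+n)}.\tag{7}$$

**Lemma 1.**

(a) *$\psi_n\le0$ on $[0,1]$ and on $[\lceil\tau_n\rceil,\infty)$. Hence, the maximum in (4) exists, and it is nonnegative.*

(b) *If $n\le3$, then $\psi_n\le0$ everywhere. If $n\ge4$, then $\psi_n(t)>0$ for $t$ slightly larger than $1$.*

(c) *If $n\ge6$, then $\psi_n>0$ on $(\lfloor\tau_n\rfloor-1,\lfloor\tau_n\rfloor)$.*

(d) *For every integer $a\ge0$ and $0\le p<1$, we have $\psi_n(a+p)\le\frac n2h(p)$. Also, $\psi_n(1+p)\ge\frac n2h(p)-0.28$.*

**Proof.** (a) The numerator in (7) is nonpositive if $r=0$, and also if $r\le n$ and $t\ge\tau_n$.

(b) On $[a,a+1]$, we have $r\le t$. Thus, (7) is negative whenever $n^2<2(t+n)$. Together with (a), this settles $n\le2$, and it settles $n=3$ outside $[1,2]$.

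On $[1,2]$, we have $r=1$ and $\varphi_1'(t)=\ln(1+n/t)-n/t-2\ln t-2$. The right derivative of $\delta\varphi_1$ at $1$ is therefore

$$D_n=\varphi_1(2)-\varphi_1(1)-\varphi_1'(1)=(n+2)\Big(1+\ln\frac{n+2}{2n+2}\Big)-4\ln2.$$

For $n=3$, we get $D_3=5+5\ln5-19\ln2<-0.12$. By (7), there is a $t_0\in(1,2)$ such that $\delta\varphi_1$ is concave on $[1,t_0]$ and convex on $[t_0,2]$. It starts from zero with negative slope, so it is nonpositive on $[1,t_0]$. It is then nonpositive at both ends of $[t_0,2]$, and hence throughout.

For $n\ge4$, the inequality $\ln\frac{n+2}{n+1}\ge\frac1{n+2}$ gives

$$D_n\ge(n+2)(1-\ln2)+1-4\ln2\ge7-10\ln2>0.$$

(c) For $n\ge6$, we have $n^3\ge2(n+1)(2n+1)$, so $\tau_n\ge n+1$. On the stated interval, $r=n$, and (7) is positive.

(d) The case $a=0$ follows from (a). Let $a\ge1$, and write

$$\varphi_r(t)=\big[rt\ln(1+n/t)+rn\ln(t+n)-2t\ln t\big]-rn\ln t.$$

Each term in the bracket is concave. Since $r\le a$ and $\delta(-\ln)\ge0$, it follows that

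$$\delta\varphi_r(a+p)\le n\,h_a(p),\qquad h_a(p)\doteq a\big[\ln(1+p/a)-p\ln(1+1/a)\big].$$

The function $h_1-h_a$ vanishes at $0$ and $1$. Its second derivative is $a(a+p)^{-2}-(1+p)^{-2}$, which is nonpositive because

$$(a+p)^2-a(1+p)^2=(a-1)(a-p^2)\ge0.$$

Hence, $h_a\le h_1=(\ln2)h$, which proves the upper bound.

For the lower bound, write $\varphi_1(t)=(t+n)\ln(t+n)-n\ln t-3t\ln t$. The first term is convex. On $[1,2]$, the second derivative of $t\ln t$ is at most $1$, so $\delta(t\ln t)\le1/8$. Thus, $\psi_n(1+p)\ge\frac n2h(p)-\frac{3}{16\ln2}$, and the last constant is less than $0.28$. □

### 3.2 Rounding a Single Group

A group with $a$ members has rank at most $a$. The next lemma shows that only that many directions can contribute to the rounding loss, and it finds the worst contribution of each.

**Lemma 2.** *Let $t=a+p$, where $a\ge0$ is an integer and $0<p<1$. Let $r=\min(a,n)$, and let $S_0,S_1\succeq0$ with $\operatorname{rank}S_0\le r$. Then,*

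$$(1-p)f(a,S_0)+p\,f(a+1,S_1)-f\big(t,(1-p)S_0+pS_1\big)\le\delta\varphi_r(t).\tag{8}$$

**Proof.** The terms coming from $-2t\ln t$ are the same on both sides, so we omit them. If $a=0$, then $S_0=0$, and (8) reduces to $-n(1-p)\ln\det(I+S_1)\le0$.

Let $a\ge1$, and put

$$P=I+\frac{S_0}{a},\qquad Q=I+\frac{S_1}{a+1},\qquad q=\frac{p(a+1)}{t},\qquad\theta=\frac{p(a+1+n)}{t+n}.$$

Then, $I+((1-p)S_0+pS_1)/t=(1-q)P+qQ$. The left side of (8) is

$$(t+n)\big[(1-\theta)\ln\det P+\theta\ln\det Q-\ln\det((1-q)P+qQ)\big]=(t+n)\sum_{i=1}^ng(\mu_i),\tag{9}$$

where $\mu_i>0$ are the eigenvalues of $P^{-1/2}QP^{-1/2}$ and

$$g(\mu)\doteq\theta\ln\mu-\ln(1-q+q\mu).$$

The derivative $g'(\mu)$ has the sign of $\theta(1-q)-q(1-\theta)\mu$. Thus, $g$ increases up to

$$\mu^*=\frac{\theta(1-q)}{q(1-\theta)}=\frac{1+n/(a+1)}{1+n/a}<1$$

and decreases afterward. In particular, $g(\mu)\le g(1)=0$ for $\mu\ge1$, and $g(\mu^*)>0$.

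On the kernel of $S_0$, which has dimension at least $n-r$, we have $v^TQv\ge v^Tv=v^TPv$. By the Courant–Fischer theorem, at least $n-r$ of the $\mu_i$ are at least $1$. Therefore, (9) is at most $r(t+n)g(\mu^*)$.

To evaluate this bound, use the identity (9) for the scalars $P=1+n/a$ and $Q=1+n/(a+1)$. Their ratio is $\mu^*$, and $(1-q)P+qQ=1+n/t$. Hence, $(t+n)g(\mu^*)$ equals $\delta$ applied to $(t+n)\ln(1+n/t)$, as required. □

The average of many matrices of rank $a$ may have full rank. For a random group, we therefore apply Lemma 2 before averaging.

**Lemma 3.** *Let $A$ be a random set of samples with $\mathbb E|A|=t$ and $|A|\in\{\lfloor t\rfloor,\lceil t\rceil\}$. Then,*

$$\mathbb E f(A)\le f(t,\mathbb E S_A)+(2\ln2)\,\psi_n(t).$$

**Proof.** For fixed $t$, the function $f(t,\cdot)$ is concave. If $t$ is an integer, the claim is Jensen's inequality.

Otherwise, write $t=a+p$, so that $|A|=a+1$ with probability $p$. Let $A_0$ and $A_1$ be independent, with the laws of $A$ conditioned on $|A|=a$ and on $|A|=a+1$, respectively. We always have $\operatorname{rank}S_{A_0}\le\min(a,n)$. Taking expectations in Lemma 2 gives

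$$\mathbb E f(A)\le\mathbb E f\big(t,(1-p)S_{A_0}+pS_{A_1}\big)+(2\ln2)\,\psi_n(t).$$

The matrix on the right has mean $\mathbb ES_A$, and Jensen's inequality finishes the proof. □

## 4 Coding Length of Segmented Data

### 4.1 Probabilistic Segmentation and Concavity

We first illustrate how a fractional membership can help. A short vector lowers the covariance of the group it joins, and with it the cost of the codebook. This benefit has diminishing returns, so several groups may do best by sharing the vector.

**Example 4 (Shared Zero Vectors).** Fix integers $k\ge1$ and $0\le z\le k$, and let $n\ge k$. Take the samples $x_i=2^{n/2}e_i$ for $i\le k$, where $e_i$ are the coordinate vectors, together with $z$ zero vectors. Suppose each $x_i$, $i\le k$, lies wholly in one group, whose size is $t(i)\in[1,2k]$. By orthogonality,

$$\begin{aligned}L^s&=\frac12\sum_{i=1}^k(t(i)+n)\log_2\Big(1+\frac{2^n}{t(i)}\Big)+O_k(1)\\&=\frac{kn^2}{2}+\frac n2\sum_{i=1}^k\big(t(i)-\log_2t(i)\big)+O_k(1).\end{aligned}$$

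In a deterministic segmentation, $t(i)$ is an integer, so $t(i)-\log_2t(i)\ge1$. If instead $x_i$ is placed in group $i$ and the zero vectors are spread evenly, then $t(i)-\log_2t(i)=1-h(z/k)$. Optimizing over $z$ gives

$$\Gamma_0(n,k)\ge\tfrac12c_kn-O_k(1).\tag{10}$$

Thus, $L^s$ is not concave in general. To find where it is concave, we adapt the perspective argument of [1], using $t+n$ instead of $t$ as the scaling variable.

**Theorem 5.** *For all $W$ and $\varepsilon$, the function $L^s(W,\cdot)$ is concave on $\{\Pi:t_j\ge\tau_n\text{ for all }j\}$. If $k\ge2$, then $\tau_n$ cannot be replaced by any smaller positive number. Moreover, no local minimizer of $L^s(W,\cdot)$ on $\Omega_0$ shares a sample between two groups that both have size greater than $\tau_n$.*

**Proof.** We have

$$f(t,S)=(t+n)\ln\det\frac{tI+S}{t+n}+\varphi_n(t).\tag{11}$$

The first term is the perspective $(u,N)\mapsto u\ln\det(N/u)$ of a concave function, composed with the affine map $(t,S)\mapsto(t+n,tI+S)$. It is therefore concave [9, Section 3.2]. By (7), $\varphi_n$ is strictly concave on $[\tau_n,\infty)$. This proves the first claim.

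If two groups larger than $\tau_n$ share a sample, a little of its weight can be moved in either direction between them. The cost is strictly concave along this segment, so the starting point is not a local minimizer.

For sharpness, let $0<\tau<t<\tau_n$, and choose $\eta\in(0,1)$ with $n\eta<t$. Take the samples $\sqrt{n/\eta}\,e_i$ for $i\le n$, together with many zero vectors. Give each nonzero sample weight $\eta$ in group 1 and weight $1-\eta$ in group 2. Distribute the zero vectors so that group 1 has size $t$, groups $3,\dots,k$ have size $\tau$, and group 2 has the remaining size $t'$.

Now, move weight of the zero vectors between groups 1 and 2. Their costs are $\varphi_n(t)$ and $n(t'+n)\ln(1+\lambda/t')-2t'\ln t'$, with $\lambda=n(1-\eta)/\eta$. The second derivative of the former is positive, while that of the latter tends to zero as $t'\to\infty$. With enough zero vectors, concavity fails on $\{t_j\ge\tau\}$. □

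### 4.2 Optimality of Deterministic Segmentation

Theorem 5 alone does not give a deterministic minimizer, since its domain can have fractional vertices. It also says nothing about small groups. The following inequality covers both issues.

**Theorem 6.** *For all $W$, $\varepsilon$, and $\Pi$, the output $Z$ of Algorithm 1 satisfies*

$$\mathbb E\,L^s(W,Z)\le L^s(W,\Pi)+\sum_{j=1}^k\psi_n(t_j).\tag{12}$$

*If $\Pi\in\Omega_\nu$, then $Z\in\Omega_\nu$.*

**Proof.** Group $j$ of $Z$ satisfies the hypothesis of Lemma 3, with $t=t_j$ and $\mathbb ES_A=S_j$. Sum over $j$ and use (6). The last claim holds because $\nu$ is an integer and empty groups stay empty. □

In [1, footnote 15], $L^s(W,\Pi)$ is interpreted as an upper bound on the expected coding length, on the grounds that it is essentially concave. Inequality (12) is a rigorous finite-sample form of that interpretation. We next show that its correction term is necessary.

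## 5 Extremal Data and the Exact Thresholds

Equality in Lemma 2 shows only that one particular rounding is costly. A lower bound on (2) must exclude all partitions of the data. We do this with one very large group and $k-1$ small groups at widely separated scales.

### 5.1 A Large Group with Prescribed Prices

The large group will accept any other sample at a price that we control. Let $x^\perp$ denote $x$ with its first coordinate removed. Fix a set $X$ of $m_0$ samples and a real number $B$, and define the *price*

$$c(x)\doteq\|x^\perp\|^2-B.$$

Let $v$ be the sum of the samples in $X$. For even $M$, put $R\doteq M^2\exp(3-B)$. Let $Y_M$ consist of $M/2$ copies of each of the two vectors $\pm\sqrt R\,e_1-v/M$. Then, $X\cup Y_M$ has mean zero. Put $K_M\doteq M(3-B)+n\ln R$.

**Lemma 7.** *Keep $X$ and $B$ fixed, and let $M\to\infty$.*

(a) *The group consisting of $Y_M$ and of each $x\in X$ with a fixed weight $\pi_x\in[0,1]$ costs $K_M+\sum_x\pi_xc(x)+o(1)$.*

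(b) *The least cost of a partition of $X\cup Y_M$, into any number of groups, is $K_M+V+o(1)$, where*

$$V\doteq\min\Big[\sum_{x\in D}c(x)+\sum_{A\in\mathcal A}f(A)\Big],\tag{13}$$

*and the minimum is over subsets $D\subseteq X$ and partitions $\mathcal A$ of $X\setminus D$.*

**Proof.** (a) Let $u=\sum_x\pi_x$, $T=M+u$, and $E=\sum_x\pi_x\|x^\perp\|^2$. The matrix in the determinant is

$$I+\frac1T\Big(MR\,e_1e_1^T+\frac{vv^T}{M}+\sum_x\pi_xxx^T\Big).$$

Its first diagonal entry is $(MR/T)(1+O(M^{-2}))$, and its off-diagonal entries are $O(M^{-1})$. Taking the Schur complement of that entry shows that its log-determinant is

$$\ln R+(E-u)/M+O(M^{-2}).$$

Also, $T\ln T=T\ln M+u+O(M^{-1})$. The cost is therefore

$$(T+n)\ln R-2T\ln M+E-3u+O(M^{-1})=K_M+E-Bu+O(M^{-1}).$$

(b) Consider a group with $T$ members, of which $b\ge1$ belong to $Y_M$. Then, $b\le T\le b+m_0$. Each member of $Y_M$ has squared first coordinate $R(1+O(M^{-2}))$. The determinant of a matrix $\succeq I$ is at least its first diagonal entry. So, the group costs at least

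$$(T+n)\big(\ln R-\ln(T/b)-O(M^{-2})\big)-2T\ln(M+m_0).$$

We have $(T+n)\ln(T/b)\le(T+n)m_0/b\le(1+m_0+n)m_0$. Thus, the cost is at least $b(3-B)+n\ln R-C$, where $C$ depends neither on $M$ nor on the group.

The groups contained in $X$ cost at least $-2m_0\ln m_0$ in total. Hence, a partition in which $J$ groups meet $Y_M$ costs at least

$$M(3-B)+J(n\ln R-C)-2m_0\ln m_0.$$

By (a), the partition with one group costs $K_M+O(1)$. Since $R\to\infty$, every optimal partition has $J=1$ when $M$ is large. The partitions with $J=1$ correspond to the finitely many pairs $(D,\mathcal A)$, and (a) applies to each. □

### 5.2 Small Groups at Separated Scales

We now choose $X$ so that each small group attains equality in Lemma 2 and shares one sample with the large group.

**Theorem 8.** *Let $n,k\ge2$, let $t_1,\dots,t_{k-1}\ge1$ be real, and let $\varepsilon,\eta>0$. There are data $W$ with mean zero and a segmentation $\Pi$, with sizes $t_1,\dots,t_{k-1}$ and an arbitrarily large size $t_k$, such that*

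$$L^s(W,Z)\ge L^s(W,\Pi)+\sum_{j=1}^{k-1}\psi_n(t_j)-\eta$$

*for every deterministic segmentation $Z$ into any number of groups.*

**Proof.** *Step 1: The data.* For $j<k$, write $t_j=a_j+p_j$ with $a_j=\lfloor t_j\rfloor$, and put

$$r_j=\min(a_j,n),\qquad d_j=\varphi_{r_j}(a_j+1)-\varphi_{r_j}(a_j).$$

Let $m_0=\sum_{j<k}(a_j+1)$. For a large parameter $\lambda$, set

$$B=\lambda^2,\qquad\Lambda_j=\big(n(m_0+n)+1\big)^j\lambda.$$

In Steps 1 and 2, implied constants may depend on $n$, $k$, and the $t_j$, but not on $\lambda$. Choose $y_j\in\mathbb R^n$ with

$$\ln(1+\|y_j\|^2)=\Lambda_j,\qquad c(y_j)=\Lambda_j+d_j.\tag{14}$$

This is possible for large $\lambda$, because $n\ge2$ and $0\le\lambda^2+\Lambda_j+d_j\le\exp(\Lambda_j)-1$.

Fix $j$ and drop it from the notation. Take orthonormal vectors $g_1,\dots,g_r\in\mathbb R^n$ with $g_1=y/\|y\|$. Take orthonormal vectors $\omega_1,\dots,\omega_r\in\mathbb R^a$ with $\omega_1=(1,\dots,1)^T/\sqrt a$. Let $U$ consist of the $a$ columns of

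$$\sqrt{n+(a+n)\|y\|^2}\;g_1\omega_1^T+\sqrt n\sum_{i=2}^rg_i\omega_i^T.$$

Every column equals $\kappa y+O(1)$, where $\kappa=\sqrt{1+n/a}>1$. Moreover, $S_U=nP+(a+n)yy^T$, where $P$ is the orthogonal projection onto the span of the $g_i$.

If $y$ is added to $U$ with weight $p\in[0,1]$ and $t=a+p$, then

$$I+\frac{S_U+p\,yy^T}{t}=(I-P)+\Big(1+\frac nt\Big)(P+yy^T).$$

The determinant is $(1+n/t)^r(1+\|y\|^2)$. Hence,

$$f(t,S_U+p\,yy^T)=\varphi_r(t)+(t+n)\Lambda.\tag{15}$$

Restoring the index, let $X_j=U_j\cup\{y_j\}$ and $X=\bigcup_{j<k}X_j$.

*Step 2: The value of (13).* For a nonempty set $A\subseteq X$, the following estimates hold.

(i) If $A$ meets $X_j$, then $f(A)\ge(|A|+n)\Lambda_j-O(1)$.

(ii) If $A\subseteq X_j$, then $f(A)=(|A|+n)\Lambda_j+O(1)$.

(iii) If $A\subseteq X_1\cup\dots\cup X_{j-1}$, then $f(A)\le n(m_0+n)\Lambda_{j-1}+O(1)$.

For (i), the determinant is at least $1+\|x\|^2/m_0$ for each $x\in A$. For (ii), apply Hadamard's inequality in an orthonormal basis starting with $y_j/\|y_j\|$. The first diagonal entry is $O(\exp\Lambda_j)$, and the others are $O(1)$. For (iii), all diagonal entries are $O(\exp\Lambda_{j-1})$.

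Let $(D,\mathcal A)$ attain the minimum in (13), with $\lambda$ large. We make three observations.

First, $D$ contains no $u\in U_j$. Indeed, (14) gives $\|y_j^\perp\|\ge\lambda$, so

$$c(u)\ge(\kappa_j\lambda-O(1))^2-\lambda^2=(\kappa_j^2-1)\lambda^2-O(\lambda).$$

Moving $u$ to a group of its own would cost only $O(\lambda)$, by (ii).

Second, each $A\in\mathcal A$ lies in a single $X_j$. Otherwise, let $j$ be the largest index for which $A$ meets $X_j$. By (i)–(iii), splitting $A$ into $A\cap X_j$ and $A\setminus X_j$ saves at least

$$\Lambda_j-n(m_0+n)\Lambda_{j-1}-O(1)=\Lambda_{j-1}-O(1)>0.$$

Third, no $X_j$ contains two members of $\mathcal A$. By (ii), merging them would save $n\Lambda_j-O(1)>0$.

Thus, for each $j$, either $X_j\in\mathcal A$, or $U_j\in\mathcal A$ and $y_j\in D$. By (14) and (15), these two choices have the same cost. Therefore,

$$V=\sum_{j<k}\big[\varphi_{r_j}(a_j+1)+(a_j+1+n)\Lambda_j\big].\tag{16}$$

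*Step 3: The comparison.* Fix such a $\lambda$, and let the rescaled data be $X\cup Y_M$. For $j<k$, let group $j$ of $\Pi$ consist of $U_j$ and of $y_j$ with weight $p_j$. Let group $k$ consist of $Y_M$ and of each $y_j$ with weight $1-p_j$. By (14), (15), and Lemma 7(a),

$$F(\Pi)=K_M+\sum_{j<k}\big[\varphi_{r_j}(t_j)+(t_j+n)\Lambda_j+(1-p_j)(\Lambda_j+d_j)\big]+o(1).$$

Subtract this from the minimum given by Lemma 7(b) and (16). The terms in $\Lambda_j$ cancel, leaving

$$\begin{aligned}\min_ZF(Z)-F(\Pi)&=\sum_{j<k}\big[\varphi_{r_j}(a_j+1)-(1-p_j)d_j-\varphi_{r_j}(t_j)\big]+o(1)\\&=(2\ln2)\sum_{j<k}\psi_n(t_j)+o(1).\end{aligned}$$

Take $M$ large and apply (6). □

### 5.3 The Worst-Case Advantage

The upper and lower bounds involve the same function, so they give the thresholds together.

**Theorem 9.** *For all integers $n,k\ge1$ and $\nu\ge0$,*

$$(k-1)\,\gamma_\nu(n)\le\Gamma_\nu(n,k)\le k\,\gamma_\nu(n).$$

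*Furthermore, the following hold for every $k\ge2$.*

1. ***Dimension.*** *A deterministic segmentation minimizes $L^s(W,\cdot)$ over $\Omega_0$ for all data in $\mathbb R^n$ if and only if $n\le3$.*
2. ***Group size.*** *If $\nu\ge\lceil\tau_n\rceil$, then $\Gamma_\nu(n,k)=0$. If $n\ge6$ and $\nu<\lfloor\tau_n\rfloor$, then $\Gamma_\nu(n,k)>0$.*
3. ***Magnitude.*** *For every $n$,*
$$(k-1)\Big(\frac{\sigma n}{2}-0.28\Big)\le\Gamma_0(n,k)\le\frac{c_kn}{2}\le\frac{\sigma nk}{2}.$$
*For fixed $k$, we have $\Gamma_0(n,k)=\frac12c_kn+O_k(1)$. Thus, $c_k$ is the best constant for every $k$.*

**Proof.** Let $\Pi\in\Omega_\nu$. Some outcome of Algorithm 1 has length at most the expectation in (12). Since $\psi_n(0)=0\le\gamma_\nu(n)$, this gives $\Gamma_\nu(n,k)\le k\gamma_\nu(n)$.

The lower bound is trivial if $k=1$ or $\gamma_\nu(n)=0$. Otherwise, Lemma 1 shows that $n\ge4$ and that the maximum in (4) is attained at some $t\ge\max(\nu,1)$. Apply Theorem 8 with $t_1=\dots=t_{k-1}=t$ and $t_k\ge\nu$, and let $\eta\to0$.

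Claim 1 now follows from Lemma 1(b). Claim 2 follows from Lemma 1(a) and (c). The first inequality in claim 3 follows from Lemma 1(d).

For the second inequality, let $p_j$ be the fractional parts of the sizes of any segmentation. Since $\sum_jt_j=m$, their sum $z$ is an integer in $[0,k]$. By Lemma 1(d) and the concavity of $h$,

$$\sum_j\psi_n(t_j)\le\frac n2\sum_jh(p_j)\le\frac n2\,k\,h(z/k)\le\frac{c_kn}{2}.$$

Theorem 6 gives the bound, and (10) matches it up to $O_k(1)$. □

For example, with two groups, the worst-case advantage is $\frac n2\log_2\frac98+O(1)$ bits. Example 4 attains this with three samples.

## 6 Conclusions and Discussions

We have replaced the asymptotic optimality of deterministic segmentation in [1] by sharp statements about the complete coding length. Deterministic segmentation loses nothing in dimensions up to three, and nothing when groups are required to have at least $\lceil\tau_n\rceil$ samples. In general, it loses less than $0.0431\,nk/m$ bits per sample. This bound is uniform in the data and the distortion, so it also covers degenerate data as $\varepsilon\to0$.

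When $\Gamma_\nu(n,k)$ is positive, (5) determines it within the factor $k/(k-1)$, and we have not found its exact value for finite $n$ and $k$. The data in Theorem 8 have many samples and widely separated scales, so the thresholds may be more favorable under a statistical model. Finally, our results compare the minima of (1). They do not show that a particular search algorithm finds them.

## Appendix: Nonzero-Mean Distribution

In [1, Appendix B], each group may be centered and its mean coded separately. For that formula, no bound independent of the distortion is possible, even when $n=1$ and $k=2$.

With weighted moments, a group on the line with size $t$, mean $\mu$, and variance $v$ has length

$$\frac{t+1}{2}\log_2\Big(1+\frac{v}{\varepsilon^2}\Big)+\frac12\log_2\Big(1+\frac{\mu^2}{\varepsilon^2}\Big),$$

in addition to the membership term. Take $W=(-2,1,3)$, and let $\ell=\log_2(1/\varepsilon)\to\infty$. No nonempty subset has mean zero. One group therefore has length $5\ell+O(1)$, and a pair with a singleton has length $4\ell+\ell+O(1)$.

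Now, let the first group contain $-2$, $1$, and one third of the sample $3$. Its mean is zero, so its length is $\frac{10}{3}\ell+O(1)$. The second group has variance zero and length $\ell+O(1)$. The advantage is $\frac23\ell+O(1)$, which is unbounded.
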